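# A Short Convergence Proof for Decentralized Byzantine Fault-Tolerant Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning, several agents train one policy while keeping their trajectories private. Jordan, Grötschla, Fan and Wattenhofer introduced DecByzPG, a policy gradient method for this setting that needs no server and tolerates Byzantine agents. Their main theorem bounds the gradient norm at its output. We give a short proof of that theorem. We measure all errors in $L^2$ conditionally on the algorithm's common coin flips, which reduces the effect of aggregation and agreement to one scalar recursion. The proof needs no potential function, averaged iterate or Chernoff bound. It also gives a stronger statement: the bound holds at every honest agent, the additive agreement error disappears, and a constant number of agreement rounds per iteration is enough.

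## 1 Introduction

Agents that face the same reinforcement learning (RL) task can save samples by pooling their gradient estimates. If some agents lie, averaging must be replaced by robust aggregation. If there is also no trusted server, a liar can send different values to different recipients, and the honest agents' parameters drift apart.

The algorithm DecByzPG of Jordan et al. [1] addresses both problems by combining variance reduction, robust aggregation and averaging agreement. Its convergence theorem [1, Theorem 2] has a long proof. That proof follows the average parameter over a changing set of "good" agents and bounds the diameter of this set by a Chernoff argument. It then estimates six conditional error terms, combines them by cases on two consecutive coin flips, and inserts the result into a potential function. We know of no other proof.

**Our contributions** are the following.

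- We prove the theorem for the same algorithm and step-size rule, using three short lemmas. The tools are Markov's inequality, the triangle inequality and orthogonality of martingale differences.
- We show that the bias caused by communication is bounded by a geometrically weighted sum of past noise levels. Each agent can then be analyzed as a separate run of inexact gradient ascent.
- As a by-product, we remove the term $\mathcal O(2^{-\kappa})$ from the bound and lower the agreement parameter $\kappa$ from $\Theta(\log(NK/p^2))$ to a constant.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the theorem and proves the two lemmas about communication. Appendix B finishes the proof. Appendix A concerns the model and is not used in the proof.

## 2 Background & Related work

**Reinforcement learning and policy gradient (PG).** Consider a Markov decision process with finite horizon and bounded rewards. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory distribution $p(\cdot\mid\theta)$ and an expected discounted return $J(\theta)$. Let $J^*=\sup_\theta J(\theta)$. We write $g(\tau\mid\theta)$ for the REINFORCE or GPOMDP estimator, whose mean under $p(\cdot\mid\theta)$ is $\nabla J(\theta)$. With the importance weight $\omega(\tau\mid\theta,\theta')=p(\tau\mid\theta')/p(\tau\mid\theta)$, the product $\omega(\tau\mid\theta,\theta')\,g(\tau\mid\theta')$ has mean $\nabla J(\theta')$ under the same distribution.

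**Non-convex optimization.** DecByzPG builds on the PAGE estimator [2] and its PG version [3]. Our ascent inequality is that of [2, Lemma 2]. Summing the estimation error back to the last large batch is familiar from SARAH [4] and SPIDER [5]. Gradient methods whose error has an absolute and a relative part are studied in [6].

**Fault-tolerance.** The relevant work covers two settings.

(a) *Centralized.* The notion of robust aggregation comes from [7, 8]. Gorbunov et al. [8] combine it with a PAGE-type estimator, and their potential function is the one adapted in [1]. Gaucher et al. [9] treat robust aggregation as an inexact gradient oracle for convex problems. We take a similar view of the whole communication step.

(b) *Decentralized.* Averaging agreement is due to El-Mhamdi et al. [10]. Like them and like [1], we treat the realized parameter increment as a gradient estimate. Farhadkhani et al. [11] use a mean-square mixing criterion to analyze a different, momentum-based algorithm. It needs one mixing round per iteration when at most $1/11$ of the agents are faulty. Our Lemma 1 derives a guarantee of a similar kind from the definition of averaging agreement. The idea of discarding a small fraction of outlying honest agents, used in that lemma, is from [1]. There it is implemented by a Chernoff bound, which needs the agents' aggregation errors to be independent. We count the outliers deterministically.

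## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

There are $K$ agents, and they exchange messages with one another in synchronous rounds.

**Assumption 1 (Byzantine agents).** There are $\alpha\ge0$ and $\bar\epsilon>0$ with $\bar\alpha:=\alpha+\bar\epsilon<1/4$ such that the set $\mathcal H_t$ of agents honest in iteration $t$ satisfies $|\mathcal H_t|\ge(1-\alpha)K$.

An adversary chooses $\mathcal H_t$ and all messages sent by the other agents. It sees everything that has happened, including the trajectories of iteration $t$, but it cannot foresee later random draws.

As in [1, Section 3.1], the honest set may change between iterations, and faults do not damage an agent's local state. We make the latter condition precise after Definition 2. Let $\mathcal K$ be the honest set if that set is fixed, and let $\mathcal K=[K]$ otherwise. Every agent in $\mathcal K$ thus performs the prescribed local computations, although its outgoing messages may be replaced. Put $n=|\mathcal K|\ge 3K/4$.

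For a tuple $x=\langle x^{(k)}\rangle$ and a set $\mathcal G$ of agents, let $\bar x_{\mathcal G}$ be the mean and $\Delta_{\mathcal G}(x)$ the Euclidean diameter of the entries indexed by $\mathcal G$. We write $\bar x=\bar x_{\mathcal K}$. Unqualified agent indices range over $\mathcal K$.

### 3.2 Reinforcement Learning Assumptions

The assumptions are those of [1]. Each is required for all parameters, states and actions.

**Assumption 2.** $\|\nabla_\theta\log\pi_\theta(a\mid s)\|\le G$.

**Assumption 3.** $\pi_\theta$ is twice differentiable, and $\|\nabla^2_\theta\log\pi_\theta(a\mid s)\|\le M$.

**Assumption 4.** $\mathbb E\|g(\tau\mid\theta)-\nabla J(\theta)\|^2\le\sigma^2$ for $\tau\sim p(\cdot\mid\theta)$.

**Assumption 5.** The importance weights are well defined, and $\operatorname{Var}[\omega(\tau\mid\theta,\theta')]\le W\|\theta-\theta'\|^2$ for $\tau\sim p(\cdot\mid\theta)$.

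We quote one standard fact about single-agent PG, which [1] also takes as given.

**Proposition 1 (Xu, Gao and Gu [12]).** *Under these assumptions there are constants $C_g,L_g,L$ such that $\|g(\tau\mid\theta)\|\le C_g$, the map $\theta\mapsto g(\tau\mid\theta)$ is $L_g$-Lipschitz, and $\nabla J$ is $L$-Lipschitz. They depend only on $G$, $M$, the horizon, the discount factor, the reward bound and the baseline.*

Let $\tau\sim p(\cdot\mid\theta)$ and $\omega=\omega(\tau\mid\theta,\theta')$, so that $\mathbb E\omega=1$. Adding and subtracting $g(\tau\mid\theta')$ gives

$$
\big(\mathbb E\|g(\tau\mid\theta)-\omega\, g(\tau\mid\theta')\|^2\big)^{1/2}\le\ell\,\|\theta-\theta'\|,\qquad \ell:=L_g+C_g\sqrt W. \tag{1}
$$

## 4 Decentralized Byzantine-tolerant federated PG

### 4.1 Method

**Algorithm (DecByzPG [1], at agent $k$).** The inputs are $\theta_0$, batch sizes $N,B\ge1$, a step size $\eta$ and a probability $p\in(0,1]$. Set $\theta_0^{(k)}=\theta_0$. For $t=0,\dots,T-1$:

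1. Draw a common coin $c_t\sim\operatorname{Be}(p)$, except that $c_0=1$.
2. Independently of the other agents, sample trajectories $\tau_i\sim p(\cdot\mid\theta_t^{(k)})$. With $\omega_i=\omega(\tau_i\mid\theta_t^{(k)},\theta_{t-1}^{(k)})$, broadcast
$$
\tilde v_t^{(k)}=\begin{cases}\frac1N\sum_{i=1}^N g(\tau_i\mid\theta_t^{(k)}),&c_t=1,\\[4pt] \frac1\eta\big(\theta_t^{(k)}-\theta_{t-1}^{(k)}\big)+\frac1B\sum_{i=1}^B\big[g(\tau_i\mid\theta_t^{(k)})-\omega_i\,g(\tau_i\mid\theta_{t-1}^{(k)})\big],&c_t=0.\end{cases}
$$
3. Apply **Aggregate** to the $K$ vectors received, obtaining $v_t^{(k)}$.
4. Run **Avg-Agree**$_\kappa$ with input $\tilde\theta_{t+1}^{(k)}=\theta_t^{(k)}+\eta v_t^{(k)}$, obtaining $\theta_{t+1}^{(k)}$.

The output is $\theta^{(k)}_{\widehat T}$, where the common index $\widehat T$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

For $K=1$ both subroutines are the identity. In general they satisfy the following definitions.

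**Definition 1 (robust aggregation).** **Aggregate** is $(\alpha,C_{ra})$-robust if, for every tuple $x$ and every set $\mathcal H\subseteq[K]$ of size $h\ge(1-\alpha)K$,

$$
\mathbb E\|\mathbf{Aggregate}(x)-\bar x_{\mathcal H}\|^2\le\frac{C_{ra}\alpha}{h(h-1)}\sum_{i,l\in\mathcal H}\|x^{(i)}-x^{(l)}\|^2 .
$$

This is [1, Definition 1] applied to fixed inputs. The expectation allows for internal randomness, such as bucketing.

**Definition 2 (averaging agreement).** **Avg-Agree**$_\kappa$ achieves $C_{avg}$-averaging agreement if the following holds for all inputs $x$, all attacks and all $\mathcal G\subseteq\mathcal H_t$ with $|\mathcal G|\ge(1-\bar\alpha)K$. The outputs $y$ satisfy

$$
\text{(i)}\ \ \Delta_{\mathcal G}(y)\le2^{-\kappa}\Delta_{\mathcal G}(x),\qquad\qquad\text{(ii)}\ \ \|\bar y_{\mathcal G}-\bar x_{\mathcal G}\|\le C_{avg}\,\Delta_{\mathcal G}(x).
$$

**Undamaged local state.** Jordan et al. require, in words, that a Byzantine agent cannot carry a corrupted state into an iteration in which it is honest. We formalize this by requiring that its local state also take part in the contraction:

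$$
\text{(i) holds for every }\mathcal G\subseteq\mathcal K\text{ with }|\mathcal G\cap\mathcal H_t|\ge(1-\bar\alpha)K. \tag{S}
$$

For a fixed honest set, (S) is already part of Definition 2. For a changing honest set, Appendix A shows that both agreement protocols of [1] satisfy (S). It also shows that the theorem fails if the state of returning agents is unconstrained.

### 4.2 Convergence Analysis and Sample Complexity

As in [1], we treat $\bar\epsilon$, $C_{ra}$, $C_{avg}$ and the parameters of Section 3.2 as constants. Put

$$
\Lambda=\frac{3(2+C_{avg})}{\sqrt{\bar\epsilon}},\qquad a=3\big(1+\sqrt{C_{ra}}\big)\sqrt\alpha,\qquad C_0=60\Lambda\big(1+\sqrt{C_{ra}}\big).
$$

Since $\alpha<1/4$, we have $24\Lambda(1+a)\le C_0$. Also, $12\Lambda a\le C_0\sqrt\alpha$.

**Theorem 1.** *In the model above, let Assumptions 1–5 hold, and let the subroutines satisfy Definitions 1 and 2. Choose*

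$$
A\ge4C_0^2\ell^2\Big(\frac\alpha{p^2}+\frac1{pK}\Big),\qquad\eta=\frac12\min\Big\{\frac1{\sqrt A},\frac1L\Big\},\qquad\kappa\ge\log_2C_0 .
$$

*Then, for every $T\ge1$ and every $k\in\mathcal K$,*

$$
\mathbb E\big\|\nabla J(\theta^{(k)}_{\widehat T})\big\|^2\le\frac{4\,(J^*-J(\theta_0))}{\eta T}+\frac{8C_0^2\sigma^2}{N}\Big(\alpha+\frac1K\Big).
$$

Theorem 2 of [1] takes $A=\Theta(\alpha/p^2+1/(pK))$, the same rule for $\eta$, and $\kappa=\Theta(\log(NK/p^2))$. For at least $(1-\bar\alpha)K$ agents, it asserts the bound

$$
\frac{4\,\mathbb E[\Phi_0]}{\eta T}+\frac{C\sigma^2}N\Big(\alpha+\frac1K\Big)+\mathcal O(2^{-\kappa}),
$$

where $\Phi_0$ is $J^*-J(\theta_0)$ plus a nonnegative term. Theorem 1 implies this. Indeed, $|\mathcal K|\ge(1-\bar\alpha)K$, and for $K\ge2$ a suitable constant in the $\Theta$ gives $\kappa\ge\log_2C_0$. For $K=1$, the value of $\kappa$ plays no role.

**Corollary 1.** *For $0<\epsilon\le1$, suitable $N$ and $T$ with $p=1/N$ and $B=\mathcal O(1)$ give $\mathbb E\|\nabla J(\theta^{(k)}_{\widehat T})\|^2\le\epsilon^2$ for all $k\in\mathcal K$. The expected number of trajectories per agent is*

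$$
\mathcal O\Big(\frac{\alpha^{3/2}}{\epsilon^4}+\frac{\alpha^{1/2}}{K\epsilon^4}+\frac{\alpha^{1/2}}{K^{1/2}\epsilon^3}+\frac1{K\epsilon^3}+\frac1{\epsilon^2}\Big).
$$

The last term is dominated once $\epsilon\le1/K$, which leaves the rate of [1, Corollary 2].

*Remark.* Our range for $\widehat T$ is the one used in the proof in [1]. For the range $\{1,\dots,T\}$, apply Theorem 1 with $T+1$ iterations and discard $t=0$. The first term of the bound is unchanged, and the second at most doubles.

We now set up the proof. Define the realized direction, its error, and the conditional mean of $\tilde v_t^{(k)}$ before sampling:

$$
u_t^{(k)}=\frac{\theta_{t+1}^{(k)}-\theta_t^{(k)}}\eta,\qquad e_t^{(k)}=u_t^{(k)}-\nabla J(\theta_t^{(k)}),\qquad\mu_t^{(k)}=\nabla J(\theta_t^{(k)})+(1-c_t)\,e_{t-1}^{(k)} .
$$

All quantities with a negative time index are zero. The *noise* is $\xi_t^{(k)}=\tilde v_t^{(k)}-\mu_t^{(k)}$, and the *bias* is $b_t^{(k)}=u_t^{(k)}-\mu_t^{(k)}-\bar\xi_t$. By these definitions,

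$$
e_t^{(k)}=(1-c_t)\,e_{t-1}^{(k)}+\bar\xi_t+b_t^{(k)} . \tag{2}
$$

Let $c=(c_0,\dots,c_{T-1})$. For a random vector $Z$ and a random tuple $x$, put

$$
\|Z\|_c=\big(\mathbb E[\,\|Z\|^2\mid c\,]\big)^{1/2},\qquad D(x)=\max_{k,l}\|x^{(k)}-x^{(l)}\|_c .
$$

The maximum in $D$ is taken outside the expectation. The first lemma shows that agreement also contracts this weaker notion of diameter.

**Lemma 1.** *If **Avg-Agree**$_\kappa$ maps random inputs $x$ to outputs $y$, then*

$$
D(y)\le\Lambda2^{-\kappa}D(x)\qquad\text{and}\qquad\|y^{(k)}-x^{(k)}\|_c\le\Lambda D(x)\quad\text{for all }k .
$$

*Proof.* Fix $k$ and $l$, and let $r^2=\frac1n\sum_i\|x^{(i)}-x^{(k)}\|^2$. Then $\|r\|_c\le D(x)$. In every realization, at most $\bar\epsilon n$ inputs lie farther than $r/\sqrt{\bar\epsilon}$ from $x^{(k)}$. Let $\mathcal G$ consist of the remaining agents together with $l$.

The set $\mathcal G$ contains $k$ and $l$, and $\mathcal G'=\mathcal G\cap\mathcal H_t$ has at least $(1-\bar\alpha)K$ members. Moreover,

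$$
\Delta_{\mathcal G}(x)\le\frac{2r}{\sqrt{\bar\epsilon}}+\|x^{(l)}-x^{(k)}\|,\qquad\text{so}\qquad\|\Delta_{\mathcal G}(x)\|_c\le\frac{3D(x)}{\sqrt{\bar\epsilon}} .
$$

By (S), $\|y^{(k)}-y^{(l)}\|\le\Delta_{\mathcal G}(y)\le2^{-\kappa}\Delta_{\mathcal G}(x)$. Using also (ii) for $\mathcal G'$,

$$
\|y^{(k)}-x^{(k)}\|\le\|y^{(k)}-\bar y_{\mathcal G'}\|+\|\bar y_{\mathcal G'}-\bar x_{\mathcal G'}\|+\|\bar x_{\mathcal G'}-x^{(k)}\|\le(2+C_{avg})\,\Delta_{\mathcal G}(x).
$$

Take $\|\cdot\|_c$ in both inequalities. ∎

The second lemma bounds the bias in terms of the noise levels $\nu_t=\big(\frac1n\sum_k\|\xi_t^{(k)}\|_c^2\big)^{1/2}$. After this lemma, the adversary plays no further role.

**Lemma 2.** *In the setting of Theorem 1, for all $t$ and $k$,*

$$
\|b_t^{(k)}\|_c\le3\Lambda a\sum_{i\ge0}2^{-i}\nu_{t-i}.
$$

*Proof.* For $K=1$ the bias is zero, so let $K\ge2$. Put

$$
\delta_t=D(\theta_t)/\eta,\qquad m_t=2(\delta_t+\delta_{t-1}),\qquad w_t=a\nu_t+(1+a)m_t .
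$$

The definition of $\mu_t$ gives $D(\mu_t)\le(1+\eta L)(\delta_t+\delta_{t-1})\le m_t$.

*Aggregation.* Let $z=\bar\mu_t+\bar\xi_t$ be the mean of the vectors $\tilde v_t^{(i)}$, and let $V^2=\frac1n\sum_i\|\tilde v_t^{(i)}-z\|^2$. Replacing $z$ by $\mu_t^{(k)}$ can only increase this sum. Hence $\|V\|_c\le\nu_t+m_t$.

Write $h=|\mathcal H_t|$, so that $h\ge\max\{2,3n/4\}$ and $n-h\le\alpha n$. Condition on the messages received. By Definition 1, the mean squared distance from $v_t^{(k)}$ to the mean of the honest messages is at most

$$
\frac{2C_{ra}\alpha\, nV^2}{h-1}\le\frac{16}3C_{ra}\alpha V^2 .
$$

By Cauchy–Schwarz, the distance from that honest mean to $z$ is

$$
\frac1h\Big\|\sum_{i\in\mathcal K\setminus\mathcal H_t}(\tilde v_t^{(i)}-z)\Big\|\le\frac{\sqrt{(n-h)n}}h\,V\le\frac43\sqrt\alpha\,V .
$$

Together, these give

$$
\|v_t^{(k)}-z\|_c\le a(\nu_t+m_t). \tag{3}
$$

*Agreement.* By (3), $D(\tilde\theta_{t+1})/\eta\le\delta_t+2a(\nu_t+m_t)\le2w_t$. The bias splits as

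$$
b_t^{(k)}=\tfrac1\eta\big(\theta_{t+1}^{(k)}-\tilde\theta_{t+1}^{(k)}\big)+\big(v_t^{(k)}-z\big)+\big(\bar\mu_t-\mu_t^{(k)}\big).
$$

Lemma 1 and (3) therefore yield

$$
\|b_t^{(k)}\|_c\le2\Lambda w_t+w_t\le3\Lambda w_t,\qquad\delta_{t+1}\le2\Lambda2^{-\kappa}w_t . \tag{4}
$$

*Recursion.* Insert the second bound of (4) into the definition of $w_t$. Since $\delta_0=0$ and $2^\kappa\ge24\Lambda(1+a)$,

$$
w_t\le a\nu_t+\tfrac16(w_{t-1}+w_{t-2}).
$$

The sums $S_t=\sum_{i\ge0}2^{-i}\nu_{t-i}$ satisfy $S_t=\nu_t+\frac12S_{t-1}$ and $S_{t-2}\le2S_{t-1}$. Induction gives $w_t\le aS_t$, and the first bound of (4) finishes the proof. ∎

It remains to sum (2) back to the last large batch and apply the ascent inequality. This is done in Appendix B.

## 5 Conclusion

Conditionally on the common coins, aggregation and agreement perturb each agent's update by a geometrically weighted sum of past noise levels. This estimate gives the convergence theorem for DecByzPG, and it holds with a constant number of agreement rounds. Beyond unbiasedness of the estimators, the proof uses the RL structure only through boundedness and smoothness of $J$, Assumption 4 and (1). It therefore applies to other stochastic non-convex problems with these properties.

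# Appendix

## A Details on Agreement and Local State

### A.1 Implementation of Averaging Agreement

Let $m=\lceil(1-\bar\alpha)K\rceil$ and $f=K-m$. In each round of the two protocols used in [1], an agent averages $m$ of the vectors it receives. Minimum Diameter Averaging (MDA) selects $m$ vectors of least diameter. Greedy Diameter Averaging (GDA), for which [1] requires $\bar\alpha<1/5$, selects the $m$ vectors nearest to the agent's own. The usual contraction argument (cf. [10]) never uses that the *recipient's* outgoing messages are honest, so it proves (S). We give the details.

Let $\mathcal G$ be as in (S), with current diameter $\Delta$, and fix $\mathcal G'\subseteq\mathcal G\cap\mathcal H_t$ of size $m$. Every agent receives the true values of $\mathcal G'$. The vectors selected by $k\in\mathcal G$ therefore have diameter at most $\Delta$ under MDA, and lie within $\Delta$ of $x^{(k)}$ under GDA.

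Let $P_k,P_l$ be the sets of senders selected by $k,l\in\mathcal G$, labeled so that $|P_k\cap\mathcal G'|\le|P_l\cap\mathcal G'|$. The set $P_k\cap P_l\cap\mathcal G'$ is nonempty because $3f<K$. Choose a bijection $P_k\to P_l$ that fixes this set pointwise and maps $P_k\cap\mathcal G'$ into $\mathcal G'$. The distances between matched vectors are as follows.

- Senders in $P_k\cap P_l\cap\mathcal G'$ contribute zero.
- The at most $f$ other senders in $P_k\cap\mathcal G'$ contribute at most $\Delta$ each.
- The at most $f$ senders in $P_k\setminus\mathcal G'$ contribute at most $2\Delta$ each under MDA, by passing through a common vector. Under GDA they contribute at most $3\Delta$ each, by passing through $x^{(k)}$ and $x^{(l)}$.

One round thus multiplies the diameter of $\mathcal G$ by at most $\lambda<1$, where $\lambda=3\bar\alpha/(1-\bar\alpha)$ for MDA and $\lambda=4\bar\alpha/(1-\bar\alpha)$ for GDA. Hence $\mathcal O(\kappa)$ rounds give (S). Each round moves each value in $\mathcal G$ by at most $2\Delta$, so (ii) holds with $C_{avg}=2/(1-\lambda)$.

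### A.2 Why Local State Must Be Protected

Suppose that the output of **Avg-Agree** at a Byzantine agent were unconstrained. Take $K=5$, $\alpha=1/5$, $p=1$ and $\theta_0=0\in\mathbb R$. Consider a one-step task with two actions of rewards $1$ and $0$, where the first is played with probability $J(\theta)=(2+\sin\theta)/4$. Assumptions 2–5 hold. With zero baseline, $g(\tau\mid0)\in\{0,\frac12\}$ and $g(\tau\mid\frac\pi2)=0$.

Let **Aggregate** return $0$ if at least two inputs vanish, and the median otherwise. Its output lies in the convex hull of any four inputs, so it is $(1/5,50)$-robust. Honest agents use MDA.

Agents 1 and 2 take turns being Byzantine. The Byzantine agent reports the gradient $0$, copies agent 3's messages during agreement, and ends the iteration with parameter $\pi/2$.

Since $\eta\le1/(2L)\le2$, agents 3, 4 and 5 reach a common $\theta_1\in[0,1]$. Every later aggregation has two zero inputs, so these agents stay at $\theta_1$, where $J'>1/8$. The bound of [1, Theorem 2], however, tends to zero as $N,T,\kappa\to\infty$.

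## B Proofs for Section 4

We first derive the main results from Lemma 3 and then prove that lemma. Put

$$
U_k^2=\mathbb E\|u^{(k)}_{\widehat T}\|^2,\qquad U^2=\frac1n\sum_kU_k^2 .
$$

### B.1 Main Result

*Proof of Theorem 1.* Fix $k$ and omit it from the superscripts. Smoothness, the bound $\eta L\le\frac12$, and the identity $2\langle\nabla J(\theta_t),u_t\rangle=\|\nabla J(\theta_t)\|^2+\|u_t\|^2-\|e_t\|^2$ give

$$
J(\theta_{t+1})\ge J(\theta_t)+\frac\eta2\Big(\|\nabla J(\theta_t)\|^2+\frac12\|u_t\|^2-\|e_t\|^2\Big).
$$

Sum over $t<T$, take expectations and apply Lemma 3. This yields

$$
\mathbb E\|\nabla J(\theta^{(k)}_{\widehat T})\|^2+\frac{U_k^2}2\le Q+\frac{U^2}4,\qquad Q:=\frac{2(J^*-J(\theta_0))}{\eta T}+\frac{4C_0^2\sigma^2}N\Big(\alpha+\frac1K\Big).
$$

Averaging over $k$ shows that $U^2/4\le Q$. The right-hand side is therefore at most $2Q$, which is the claimed bound. ∎

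*Proof of Corollary 1.* Take the smallest admissible $A$, and set

$$
N=\Big\lceil\frac{16C_0^2\sigma^2(\alpha+1/K)}{\epsilon^2}\Big\rceil,\qquad T=1+\Big\lfloor\frac{8(J^*-J(\theta_0))}{\eta\epsilon^2}\Big\rfloor .
$$

Each term in Theorem 1 is then at most $\epsilon^2/2$. In expectation, an agent samples at most $N+T(pN+B)=N+\mathcal O(T)$ trajectories. Now substitute $1/\eta=\mathcal O\big(1+\sqrt\alpha N+\sqrt{N/K}\big)$ and the value of $N$. ∎

### B.2 Technical Lemma

**Lemma 3.** *In the setting of Theorem 1, $U$ is finite, and for every $k$,*

$$
\mathbb E\|e^{(k)}_{\widehat T}\|^2\le\frac{4C_0^2\sigma^2}N\Big(\alpha+\frac1K\Big)+\frac{U^2}4 .
$$

*Proof.* Put $\hat\sigma=\sigma/\sqrt N$ and $q_t=\ell\eta\big(\frac1n\sum_i\|u_{t-1}^{(i)}\|_c^2\big)^{1/2}$.

The coins after $c_t$ are independent of the run through iteration $t$. This has two consequences. First, $q_t$ depends only on $c_0,\dots,c_{t-1}$. Second, given $c$ and everything before the sampling in iteration $t$, the vectors $\xi_t^{(i)}$ are independent and centered. So, given $c$, the $\bar\xi_t$ are martingale differences with $\|\bar\xi_t\|_c^2=\nu_t^2/n$.

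By Assumption 4 and (1),

$$
\nu_t\le\hat\sigma\ \text{ if }c_t=1,\qquad\qquad\nu_t\le q_t\ \text{ if }c_t=0. \tag{5}
$$

Induction on $t$, using (2), (5) and Lemma 2, shows that every $\|u_t^{(i)}\|_c$ is finite. Since $c$ takes finitely many values, $U<\infty$.

*Summing to the last large batch.* Let $s=s(t)\le t$ be the last index with $c_s=1$. By (2), $e_t^{(k)}=\sum_{j=s}^t(\bar\xi_j+b_j^{(k)})$. Orthogonality of the $\bar\xi_j$ and Lemma 2 give

$$
\|e_t^{(k)}\|_c\le\Big(\frac1n\sum_{j=s}^t\nu_j^2\Big)^{1/2}+3\Lambda a\sum_{i\ge0}2^{-i}\sum_{j=s}^t\nu_{j-i}.
$$

The window $[s-i,\,t-i]$ contains at most $i+1$ indices whose coin is $1$, and $\sum_{i\ge0}2^{-i}(i+1)=4$. Let $I_{t,m}$ be the indicator of $t-m\ge s(t)$. Then (5) gives

$$
\|e_t^{(k)}\|_c\le\Big(\frac1{\sqrt n}+12\Lambda a\Big)\hat\sigma+\Big(\frac1n\sum_{m\ge0}I_{t,m}\,q_{t-m}^2\Big)^{1/2}+3\Lambda a\sum_{i,m\ge0}2^{-i}I_{t,m}\,q_{t-m-i}. \tag{6}
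$$

*Averaging over the coins.* For $m>t$ we have $I_{t,m}=0$. For $m\le t$, we have $I_{t,m}=1$ exactly when $c_{t-m+1}=\dots=c_t=0$. This event has probability $(1-p)^m$ and is independent of $q_{t-m-i}$. Therefore

$$
\frac1T\sum_{t<T}\mathbb E\big[I_{t,m}\,q_{t-m-i}^2\big]\le(1-p)^m\ell^2\eta^2U^2\qquad\text{for all }i,m\ge0.
$$

Take the $L^2$ norm of (6) over the coins and over $t=\widehat T$. We use the triangle inequality together with $\sum_m(1-p)^m=1/p$ and $\sum_m(1-p)^{m/2}\le2/p$:

$$
\begin{aligned}
\big(\mathbb E\|e^{(k)}_{\widehat T}\|^2\big)^{1/2}&\le\Big(\frac1{\sqrt n}+12\Lambda a\Big)\hat\sigma+\Big(\frac1{\sqrt{pn}}+\frac{12\Lambda a}p\Big)\ell\eta U\\
&\le C_0\Big(\frac{\hat\sigma}{\sqrt K}+\sqrt\alpha\,\hat\sigma+\frac{\ell\eta U}{\sqrt{pK}}+\frac{\sqrt\alpha\,\ell\eta U}p\Big).
\end{aligned}
$$

The square of a sum of four terms is at most four times the sum of their squares. The lemma follows because

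$$
4C_0^2\ell^2\Big(\frac\alpha{p^2}+\frac1{pK}\Big)\eta^2\le A\eta^2\le\frac14 .\qquad∎
$$
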